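# Exact limits of pileup resolution by sparse regression in γ spectrometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrometer turns a Poisson stream of photons into overlapping electrical pulses, which are then sampled. We determine which photons can be recovered from the samples when each pulse has its own unknown arrival time, energy and gamma shape. Let $d$ be the number of real unknowns per pulse and $\tau$ the pulse length, and consider the walk that gains one unit per sample and loses $d$ units per photon. Without noise, a local sparse fit recovers every photon lying in an upcrossing of height $\tau$ of this walk, with no separation condition. If the energy spectrum extends down to zero, no other arrival time is determined by the data. This gives the maximal throughput of a digital spectrometer in closed form. For long pulses there is a sharp transition, at one photon per four samples when the shapes form a continuum, and at one per two samples when they come from a finite dictionary. The maximal throughput is approached at low noise, uniformly in the record length. For known RC-shaped pulses it is attained by a post-processed non-negative LASSO, which is therefore optimal among all methods.

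## I. Introduction

Pileup limits the counting rate at which a γ spectrometer can be operated. Photons reach the detector at the points $T_n$ of a Poisson process of intensity $\lambda$. Each one produces a pulse of energy $E_n$ and shape $\Gamma_n$. With the sampling period as the unit of time, the record is

$$
y_i=\sum_n E_n\,\Gamma_n(i-T_n)+\sigma\varepsilon_i,\qquad 1\le i\le N, \tag{1}
$$

where the $\varepsilon_i$ are independent standard Gaussian variables. Classical instruments discard overlapping pulses [2], and only a fraction $e^{-2\lambda\tau}$ of pulses of length $\tau$ overlap no other. Statistical corrections [3], [4] estimate the energy distribution without identifying the photons. Fitting methods such as [5] try to separate the pulses.

Sepulcre, Trigano and Ritov [1] treated this separation as a sparse regression problem, which they addressed with a non-negative LASSO (NNLASSO) followed by thresholding and merging. They stressed two obstacles: the shapes are random and unknown, and several photons may arrive between two samples. They asked how well sparse methods can do under these conditions, and compared their estimator with an oracle that sees the occupied grid points. This leaves open how many photons the samples actually determine, and whether sparse regression finds them.

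We give a necessary and sufficient condition for the recovery of each photon, with unknown shapes, and compute the fraction of photons that satisfy it. We then show that this fraction is the optimal low-noise throughput, and that NNLASSO attains it for known RC-shaped pulses.

Sampling theorems for signals with finite rate of innovation [6], [7] use a known shape and a bound on the number of pulses per period or per window. They have been extended to periodic streams of Lorentzian pulses of variable width [8]. A single unknown shape, common to all pulses, is studied in [9]. General parametric families are considered in [10], with stable invertibility as a hypothesis. On the convex side, positivity determines $k$ spikes from $2k+1$ measurements forming a Chebyshev system [11]–[13]. Other guarantees depend on the densest part of the signal [14], [15]. A long Poisson stream contains arbitrarily dense bursts, so these results do not say which of its pulses survive. We know of no earlier exact criterion or throughput formula for (1), even for a known shape.

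Several of our tools are classical. Matching equations to unknowns goes back to [16], and a similar walk, the information debt, governs random linear streaming codes [17]. Our uniqueness proof adapts the contact locus and trisecant arguments used for secant varieties [18]. We also use the filtering of rational kernels into exponential splines [7], zero counting for splines [19], non-negative certificates as in [13], and scale functions of skip-free walks [20]. The required statements are proved below.

Section II describes the model and two procedures. Section III states the results, and Section IV evaluates them in concrete settings. The proofs are in the appendices.

## II. Sparse regression based methods for pileup resolution

### A. Model and assumptions

The photons arrive in $(0,N)$. Their energies and shapes are independent of each other, of the arrival times and of the noise. The energies are iid with a density $f$ on $(0,E_{\max})$, and the shapes are iid. As in [1], a truncated gamma shape is

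$$
\Gamma_{\alpha,\beta}(t)=c(\alpha,\beta)\,t^{\alpha}e^{-\beta t}\,\mathbf 1(0<t\le\tau),
$$

where $\tau$ is an integer and $c$ is a positive analytic normalization. We consider three cases, and write $d$ for the number of real unknowns per photon.

- **Case (I), $d=2$.** Each photon draws $(\alpha,\beta)$ from a known finite dictionary in $(0,\infty)^2$. The element drawn, called its label, is unknown. Our results hold for Lebesgue-almost every dictionary of any given size.
- **Case (II), $d=4$.** Each photon draws $(\alpha,\beta)$ from a density on a known bounded open rectangle $\Theta$, with $\overline\Theta\subset(0,\infty)^2$.
- **Case (III), $d=2$.** All photons share the known, untruncated response $\Gamma$ of $\tau$ cascaded RC stages. This is the convolution of the functions $e^{-\beta_lt}\mathbf 1(t>0)$, $1\le l\le\tau$, with $\beta_l>0$. Equal rates give a multiple of the gamma shape $t^{\tau-1}e^{-\beta t}$.

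Cases (I) and (II) correspond to the two simulation settings of [1]. We assume $\tau>d$ throughout.

The source is called *regular* if $f>0$ on $(0,E_{\max})$ and, in case (II), the shape density is positive on $\Theta$. Positivity of $f$ near zero models a Compton continuum. Regularity is used only in the sharp form of the impossibility results.

In cases (I) and (II) we put $\mathbf z=\mathbf y$. In case (III) we put

$$
\mathbf z=\prod_{l=1}^{\tau}(1-e^{-\beta_l}\mathsf D)\,\mathbf y,
$$

where $\mathsf D$ is the unit delay and $y_i=0$ for $i\le0$. This filter is invertible. It replaces $\Gamma$ by the convolution $B$ of the functions $e^{-\beta_lt}\mathbf 1(0<t\le1)$. The function $B$ is of class $C^{\tau-2}$, positive on $(0,\tau)$ and zero elsewhere.

In all three cases, $z_i$ thus involves exactly the photons arriving in $(i-\tau,i)$. We say that these photons *reach* sample $i$. The noise-free part of $\mathbf z$ is denoted by $\bar{\mathbf z}$.

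### B. Additional notations

*Cell* $j$ is the interval $(j-1,j)$. It contains $n_j$ photons, with $n_j=0$ for $j\le0$. We set $\rho=d\lambda$ and

$$
S_j=j-d\sum_{i\le j}n_i .
$$

The steps of $S$ are at most $1$, and for $j\ge1$ they have mean $1-\rho$.

A *segment* is an interval $J=(a,b)$ with integer ends such that $a\ge1-\tau$ and $a+\tau\le b\le N$. Its samples are $I(J)=\{a+\tau,\dots,b\}$. They are reached only by the photons of $J$, whose number is $k(J)$. The segment is *overdetermined* if it has more samples than unknowns:

$$
|I(J)|>d\,k(J),\qquad\text{that is,}\qquad S_b-S_a\ge\tau .
$$

A *window* is an overdetermined segment that is minimal for inclusion. Since the steps of $S$ are at most $1$, a segment $(a,b)$ is a window if and only if

$$
S_b=S_a+\tau\quad\text{and}\quad S_a<S_i<S_b\ \text{ for }a<i<b. \tag{2}
$$

A window with $k$ photons has $dk+1$ samples, and its first and last cells are empty. A cell is *live* if it lies in a window, and *dead* otherwise.

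The same definitions apply to a Poisson stream on the whole line. For such a stream, let

$$
q=\Pr(\text{cell }0\text{ is live}),\qquad p=\lambda^{-1}\,\mathbb E\big[n_0\,\mathbf 1(\text{cell }0\text{ is live})\big].
$$

Thus $q$ is the fraction of live time, and $p$ is the fraction of photons that arrive in live cells.

### C. Overview of the estimation procedures

The windows are not observed. Both procedures look for them as the minimal segments that admit a sparse explanation.

Let $\kappa(J)=\lfloor(|I(J)|-1)/d\rfloor$. Let $\mathcal K(J)\subset\mathbb R^{I(J)}$ be the set of vectors produced by $\kappa(J)$ pulses, each attached to a cell of $J$. Their energies range over $[0,E_{\max}]$, and their shapes over the closure of the admissible set. Their times range over the closed cells, with the samples extended by continuity. The set $\mathcal K(J)$ is compact.

**Algorithm 1: local sparse fit** (parameters $L,\delta$).

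1. Accept a segment $J$ of length at most $L$ if $\operatorname{dist}(\mathbf z_{I(J)},\mathcal K(J))\le\delta$.
2. On each minimal accepted segment, compute a least squares fit in $\mathcal K(J)$.
3. For each cell covered by such a segment, output the pulses attached to that cell in the fit on the leftmost one.

For fixed $L$, this requires $O(N)$ nonconvex fits of bounded size.

In case (III), write $\mu=\sum_nE_n\delta_{T_n}$ and $(\mathbf A\nu)_i=\int\Gamma(i-t)\,d\nu(t)$. The NNLASSO estimator is

$$
\hat\mu\in\arg\min_{\nu\ge0}\ \tfrac12\|\mathbf y-\mathbf A\nu\|_2^2+r\,\nu([0,N]). \tag{3}
$$

Here $\nu$ is carried by a regular grid of $[0,N]$ with step at most $\sqrt\sigma$, and $0\le r\le\sigma^2$.

**Algorithm 2: post-processed NNLASSO** (parameters $L,h$, with $1/h$ an integer).

1. Solve (3), cut the cells into bins of width $h$, and keep the bins of $\hat\mu$-mass at least $h^2$.
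2. For each segment $J$ of length at most $L$, count the kept bins of $J$, ignoring the first and the last bin of $J$. Accept $J$ if the count is at most $\kappa(J)$.
3. Output the centroid and the mass of every bin counted in some minimal accepted segment.

Step 1 is a form of the post-processing of [1]. Steps 2 and 3 select the part of the solution that can be trusted.

## III. Theoretical results

### A. Exact recovery of individual photons

**Theorem 1.** *Let $\sigma=0$. In each of the cases (I)–(III), the following hold almost surely.*

*(a) Algorithm 1 with $\delta=0$ and $L=\infty$ finds exactly the windows. It outputs the time, energy and shape of every photon in a live cell, and nothing else.*

*(b) If the source is regular, then for every dead cell $j$ the conditional law of $n_j$ given $\mathbf y$ is not a point mass, and*

$$
\sup_{j-1<t<j}\Pr(t\text{ is an arrival time}\mid\mathbf y)<1. \tag{4}
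$$

*(c) For any source, (4) holds in every nonempty cell that is dead after one of its photons has been removed.*

*Proof:* See Appendix B.

For a regular source, recoverability thus depends only on the counts $n_j$. The energies, the shapes and the positions inside the cells play no role. For example, $k$ photons in a single cell, with enough empty cells on both sides, are recovered if and only if $dk<\tau$. Part (a) uses no knowledge of $\lambda$ or of the densities. Parts (b) and (c) hold even when these are known.

The criterion is simplest for untruncated gamma pulses.

**Corollary 1.** *Consider case (I) or (II) with $\sigma=0$ and $\tau\ge N$. Let $\omega$ be the first time at which $S$ attains its maximum over $\{0,\dots,N\}$. The live cells of the record are $1,\dots,\omega$. As $N\to\infty$, for any source:*

- *if $\rho<1$, all but $O_P(1)$ photons are recovered;*
- *if $\rho>1$, only $O_P(1)$ arrival times are determined by $\mathbf y$;*
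- *if $\rho=1$, the fraction of photons in live cells converges in distribution to the arcsine law.*

*Proof:* See Appendix B.

The critical rate is therefore $1/2$ for a finite dictionary, however large, and $1/4$ for the continuum of gamma shapes.

### B. Throughput and critical counting rate

Let $\phi(X)=e^{\lambda(X^d-1)}$, and define two sequences by

$$
\sum_xW_xX^x=\frac{X}{\phi(X)-X},\qquad \sum_xU_xX^x=\frac{X(1-X)\phi(X)}{(\phi(X)-X)^2}. \tag{5}
$$

For $\rho\ne1$, let $\zeta$ be the positive root of $\phi(\zeta)=\zeta$ other than $1$.

**Theorem 2.** *For all $\lambda>0$ and $\tau>d$,*

$$
p=\frac{U_{\tau-d}}{W_\tau^2},\qquad q=\frac{U_\tau}{W_\tau^2}. \tag{6}
$$

*As $\tau\to\infty$:*

- *if $\rho<1$, then $\zeta>1$ and*
$$
1-p\sim\zeta^d(1-q)\sim\frac{(1-\rho)^2(\zeta-1)}{(\rho\zeta^d-1)^2}\,\tau\,\zeta^{d-\tau};
$$
- *if $\rho=1$, then $p$ and $q$ tend to $1/2$;*
- *if $\rho>1$, then $\zeta<1$ and $p\sim\zeta^dq\sim(1-\zeta)\,\tau\,\zeta^{d+\tau}$.*

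*Proof:* See Appendix C.

Below the critical rate, the fraction of photons that are lost decays exponentially with the pulse length. With pileup rejection, it is the fraction that is kept which decays exponentially. The reason for the difference is that a long pulse lets a burst of photons use the spare samples of a later quiet period.

### C. Optimality in the presence of noise

A *procedure* is any measurable rule, possibly randomized, that maps $\mathbf y$ to a finite list of times. Let $\mathcal H_\epsilon$ be the largest number of entries that can be matched one-to-one with arrival times at distance at most $\epsilon$. Let $\mathcal F_\epsilon$ be the number of remaining entries, which we call false. The constants below may depend on the model and on $\gamma$, but not on $N$ or $\sigma$.

**Theorem 3.** *Consider Algorithm 1 in any of the cases (I)–(III), or Algorithm 2 in case (III). For every $\gamma>0$ there are tuning parameters and positive constants $K,\sigma_0,N_0$ such that, for $0<\sigma\le\sigma_0$ and $N\ge N_0$,*

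$$
\mathbb E\,\mathcal H_{K\sigma}\ge(p-\gamma)\lambda N,\qquad \mathbb E\,\mathcal F_{K\sigma}\le\gamma N .
$$

*This remains true if a match also requires the energy and the shape parameters to be correct within $K\sigma$.*

**Theorem 4.** *Let $p^*=p$ if the source is regular, and $p^*=q$ otherwise. In each of the cases (I)–(III), for every $\gamma>0$ there are positive constants $C,\epsilon_0,N_0$ such that every procedure satisfies*

$$
\mathbb E\,\mathcal H_\epsilon\le(p^*+\gamma)\lambda N+C\,\mathbb E\,\mathcal F_\epsilon
$$

*for all $\sigma\ge0$, $\epsilon\le\epsilon_0$ and $N\ge N_0$.*

*Proofs:* See Appendix D.

For a regular source, $\lambda p$ is thus exactly the largest rate at which photons can be reported with vanishing timing error and a vanishing rate of false entries. For other sources, such as those of [1] with energies bounded below, this rate lies between $\lambda p$ and $\lambda q$. By Theorem 2, the critical counting rate is the same.

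In case (III), NNLASSO is optimal with no irrepresentability or separation assumption. The proof uses only that $\hat\mu\ge0$ and that

$$
\mathbb E\|\mathbf A(\hat\mu-\mu)\|_2^2\le C_0\sigma^2N. \tag{7}
$$

It therefore also covers non-negative least squares, and any fit meeting the tuning rule $\|\mathbf y-\mathbf A\hat\mu\|_2\le\sigma\sqrt N$ of [1].

## IV. Applications

This section evaluates the formulas above; it reports no simulations.

### A. Attainable counting rates

At the sampling frequency of 10 MHz used in [1], the critical activity is $5\times10^6$ photons per second in case (I), and $2.5\times10^6$ in case (II). The range $0.1\le\lambda\le0.4$ simulated there straddles the second value. For long pulses in case (II), Theorem 2 gives:

| $\lambda$ | $\zeta$ | Recoverable fraction $p$ | Fraction of isolated pulses |
|---|---|---|---|
| $0.1$ | $\approx1.50$ | $\approx1-0.87\,\tau\zeta^{-\tau}$ | $e^{-0.2\tau}$ |
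| $0.25$ | $1$ | $\approx1/2$ | $e^{-0.5\tau}$ |
| $0.4$ | $\approx0.77$ | $\approx0.081\,\tau\zeta^{\tau}$ | $e^{-0.8\tau}$ |

For small $\tau$, (6) is elementary. The known shape $t^2e^{-\beta t}$ has $d=2$ and $\tau=3$. The throughput of NNLASSO, which is optimal for a regular source, is then given by

$$
p=\frac{e^{-5\lambda}}{(1-\lambda e^{-2\lambda})^2},
$$

whatever the decay rate $\beta$. At $4\times10^5$ photons per second this is about $0.88$.

### B. Activity and energy spectrum

Let $M$ be the number of photons and $T_M$ the last arrival time. In [1], the ideal estimator $M/T_M$ is regarded as out of reach from sampled data. The benchmark used there counts occupied grid points, so it converges to $1-e^{-\lambda}$. In the setting of Corollary 1 with $\rho<1$, the number of recovered photons divided by $\omega$ equals $M/T_M+O_P(1/N)$. Sampling alone therefore does not prevent ideal activity estimation.

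Moreover, the live cells depend only on the counts. The energies recovered in Theorem 1 thus form an iid sample from $f$, free of pileup distortion.

## V. Conclusion

The photons that a sampled spectrometric signal determines are those lying in the upcrossings of a random walk. This yields the maximal throughput in closed form, quantifies the cost of unknown shapes, and shows that NNLASSO is optimal for known RC-shaped pulses.

Two questions remain open. First, the constants $K$ and $\sigma_0$ are not explicit, so we do not obtain the throughput at a prescribed noise level. Second, we do not know whether a convex program attains the limit in cases (I) and (II). Our impossibility results concern individual photons, and do not preclude statistical inference on $\lambda$ or $f$ from the dead cells.

## Appendix A. Technical lemmas

Once the cells and labels of the photons are fixed, their continuous parameters have a joint density. There are countably many such choices, so it is enough to prove generic statements almost everywhere for each of them.

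In cases (I) and (II) we use the amplitude $A_n=E_nc(\alpha_n,\beta_n)$ as a coordinate. If photon $n$ reaches sample $i$, it contributes

$$
v_{n,i}=A_ns^{\alpha_n}e^{-\beta_ns},\qquad s=i-T_n. \tag{8}
$$

Otherwise $v_{n,i}=0$. Its columns in the Jacobian of $\bar{\mathbf z}$ span the same space as the vectors $(v_{n,i}\,g(i-T_n))_i$, where $g$ runs over the first $d$ functions of the list

$$
\text{(I): }\ 1,\ s^{-1},\ s^{-2};\qquad\qquad\text{(II): }\ 1,\ s^{-1},\ s,\ \log s,\ g_5(s). \tag{9}
$$

Here $g_5$ is either $s^2$ or $s^{-1}\log s$.

In the variable $\log s$, every initial part of these lists spans the kernel of a differential operator with constant coefficients and real characteristic roots. By Rolle's theorem it is a Chebyshev system: its square evaluation matrix at distinct positive points is invertible.

**Lemma 1.** *Give each photon $n$ of a segment $J$ the first $d_n$ functions of (9), and suppose that*

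$$
|I(J')|\le\sum_{T_n\in J'}d_n\qquad\text{for every segment }J'\subset J .
$$

*Form the matrix with rows $i\in I(J)$ and columns $(v_{n,i}\,g(i-T_n))_i$, treating the nonzero $v_{n,i}$ as independent indeterminates. Then one of its minors of order $|I(J)|$ is a nonzero polynomial, for all times in the given cells.*

*Proof:* Let $I'\subset I(J)$. The components of $\bigcup_{i\in I'}(i-\tau,i)$ are disjoint segments $J'\subset J$, and the sets $I(J')$ cover $I'$. Hence $|I'|$ is at most the sum of $d_n$ over the photons that reach $I'$. By Hall's theorem, $I(J)$ splits into sets $I_n$ such that $|I_n|\le d_n$ and photon $n$ reaches all of $I_n$.

Keep the first $|I_n|$ columns of each photon. In the resulting determinant, the coefficient of $\prod_n\prod_{i\in I_n}v_{n,i}$ is, up to sign, a product of Chebyshev determinants. It is therefore nonzero. ∎

**Lemma 2.** *Let $P$ be a polynomial in the nonzero $v_{n,i}$ and the $\alpha_n$, with coefficients analytic in the times. Suppose that, for all times, $P$ remains a nonzero polynomial when every $\alpha_n$ is replaced by a single variable $\alpha$. Then $P\ne0$ almost everywhere after the substitution (8).*

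*Proof:* Choose times that are algebraically independent over $\mathbb Q$. By unique factorization of polynomials, the numbers $\log(i-T_n)$ are linearly independent over $\mathbb Q$. Set $A_n=\beta_n=1$ and $\alpha_n=\alpha$. Then $P$ becomes $\sum_mP_m(\alpha)e^{\vartheta_m\alpha}$, with distinct exponents $\vartheta_m$ and polynomials $P_m$ that are not all zero. Such a sum does not vanish identically.

Thus $P$ becomes a nonzero analytic function on a connected domain, and its zero set is null. In case (I) we count the dictionary among the variables and apply Fubini's theorem. ∎

**Lemma 3.** *In case (III), let $\Psi\in C^{\tau-2}(\mathbb R)$ vanish outside an interval $(a,b)$ with integer ends. Suppose that on each cell of $(a,b)$ it is a nonzero solution of $\prod_l(\partial-\beta_l)\Psi=0$. Count each zero in $(a,b)$ once, twice if $\Psi'$ also vanishes there, and three times if it is not an integer and $\Psi'=\Psi''=0$ there. Then the total $Z$ satisfies $Z\le b-a-\tau$.*

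*Proof:* Put $\Psi_0=\Psi$ and $\Psi_l=(\partial-\beta_l)\Psi_{l-1}$ for $1\le l\le\tau-2$. Let $\nu_l$ be the number of components of $\{\Psi_l\ne0\}$. Let $m_l$ be the number of isolated zeros of $\Psi_{l-1}$ at which $\Psi_l$ vanishes.

The function $e^{-\beta_lt}\Psi_{l-1}$ has an extremum in each of its $\nu_{l-1}$ components, and $m_l$ further critical points. It is nonconstant between any two consecutive ones of these points, before the first and after the last. Hence

$$
\nu_l\ge\nu_{l-1}+m_l+1 .
$$

Now $\nu_0-1$ is the number of distinct zeros of $\Psi$ in $(a,b)$, and $m_1$ counts the multiple ones. Triple zeros cannot occur if $\tau=3$. If $\tau\ge4$, they are counted by $m_2$: such a zero is isolated for $\Psi_1$, since otherwise $\Psi$ would be a nonzero multiple of $e^{\beta_1t}$ on that cell. It follows that $\nu_{\tau-2}\ge Z+\tau-1$.

Finally, $\Psi_{\tau-2}$ is continuous. On each cell it solves a second order equation whose nonzero solutions have at most one zero. Every component of $\{\Psi_{\tau-2}\ne0\}$ therefore contains an integer of $(a,b)$, and $\nu_{\tau-2}\le b-a-1$. ∎

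**Lemma 4.** *In all three cases, the following hold almost everywhere. If a segment $J$ contains no overdetermined segment, the Jacobian of $\bar{\mathbf z}_{I(J)}$ has full row rank. If $J$ is a window with $k\ge1$ photons, the first $dk$ rows of this Jacobian form an invertible matrix.*

*Proof:* In cases (I) and (II), the first assertion follows from Lemmas 1 and 2 with $d_n=d$.

In case (III), suppose that the times are distinct and that $\mathbf c\ne0$ is orthogonal to the columns. Then

$$
\Psi(t)=\sum_{i\in I(J)}c_iB(i-t) \tag{10}
$$

has a double zero at each arrival time in $J$. If $i$ is the last index with $c_i\neq0$, then $\Psi$ is nonzero on cell $i$. Restrict $\Psi$ to a maximal run $J'=(a',b')\subset J$ of cells on which it is not identically zero. Lemma 3 gives $2k(J')\le b'-a'-\tau$, so $J'$ is an overdetermined segment.

The second assertion is the first one applied to $J$ without its last cell, which is empty. ∎

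**Lemma 5.** *In case (III), let $J$ be a window with distinct arrival times. Let $g$ be an affine function times the indicator of an interval whose closure lies in $J$ and whose ends are not arrival times. There is a constant $C$, depending only on $g$ and the configuration in $J$, such that every finite measure $\nu\ge0$ satisfies*

$$
\Big|\int g\,d(\nu-\mu)\Big|\le C\max_{i\in I(J)}\Big|\int B(i-t)\,d(\nu-\mu)(t)\Big| .
$$

*Proof:* Write $J=(a,b)$. There are $2k+1$ rows and $2k$ columns, so some nonzero function $\Psi$ of the form (10) has double zeros at the $k$ arrival times. By minimality of $J$, the run $J'$ of the previous proof equals $J$. Since $2k=b-a-\tau$, Lemma 3 shows that $\Psi$ has no other zero in $J$, and that $\Psi''(T_n)\ne0$. We may therefore take $\Psi\ge0$.

By the proof of Lemma 4, some function $\Psi_g$ of the form (10) has the same values and derivatives as $g$ at the arrival times. We claim that $|g-\Psi_g|\le C'\Psi$ on $\mathbb R$. Near the $T_n$ this follows from $\Psi''(T_n)>0$. Near $a$ and $b$, the function $g$ vanishes and only one term of (10) is present, so $\Psi_g$ is a multiple of $\Psi$. On the rest of $J$, $\Psi$ is bounded away from zero.

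Both $g-\Psi_g$ and $\Psi$ vanish on the support of $\mu$. Hence

$$
\Big|\int g\,d(\nu-\mu)\Big|\le\Big|\int\Psi_g\,d(\nu-\mu)\Big|+C'\int\Psi\,d(\nu-\mu),
$$

which gives the result. ∎

For an interval $Q=(a,b)\subset(0,N)$ with integer ends, let

$$
Q^*=\big(a+1-\tau,\ \min(b+\tau-1,N)\big).
$$

Then $I(Q^*)$ is the set of samples that can be reached from $Q$. We call $Q$ *saturated* if, after all photons outside $Q$ are erased, $Q^*$ contains no overdetermined segment. This depends only on the counts in $Q$.

**Lemma 6.** *Every maximal run $Q=(a,b)$ of dead cells is saturated. The same holds for a stream on the whole line.*

*Proof:* Let $S'$ be the walk after erasure, shifted so that it agrees with $S$ on $[a,b]$. It has unit steps outside $Q$. Suppose that $(a',b')\subset Q^*$ is a window for $S'$. Its length is at least $\tau$, so it contains a cell of $Q$. We turn it into a window for $S$.

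Suppose that $a'<a$, so that $S_a-\tau<S'_{a'}<S_a<S'_{b'}$. If $a$ is the start of the record, then $S=S'$ to the left of $a$ and no change is needed. Otherwise cell $a$ is live and cell $a+1$ is dead, so a window for $S$ ends at $a$. On that window $S$ climbs from $S_a-\tau$ to $S_a$ with steps at most $1$. Replace $a'$ by the last time in that window at which $S\le S'_{a'}$. At this time $S$ equals $S'_{a'}$, and afterwards it stays in $(S'_{a'},S_a]$ until time $a$.

Suppose that $b'>b$, so that $S'_{a'}<S_b<S'_{b'}<S_b+\tau$. Then $b$ is not the end of the record, and a window for $S$ starts at $b$. Replace $b'$ by the first time in that window at which $S=S'_{b'}$. From time $b$ until then, $S$ stays in $[S_b,S'_{b'})$.

The resulting segment satisfies (2) for $S$ and contains a cell of $Q$. This is a contradiction. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

### Uniqueness on a window

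**Lemma 7.** *Almost surely, for every window $J$, the true photons give the only representation of $\bar{\mathbf z}_{I(J)}$ in $\mathcal K(J)$, up to order.*

*Proof:* Put $J=(a,b)$, $I=I(J)$ and $k=k(J)=\kappa(J)$. We may assume $k\ge1$. In case (III), Lemma 5 shows that any representing measure equals $\mu$ on $J$, which uses up all $k$ pulses. We turn to cases (I) and (II).

Let $\xi_n=T_n$ in case (I), and $\xi_n=(T_n,\alpha_n,\beta_n)$ in case (II). Write

$$
\bar{\mathbf z}_I=F(x)=\sum_nA_n\mathbf u(\xi_n),\qquad x=(A_n,\xi_n)_n\in\mathbb R^{dk},
$$

where cells and labels are suppressed from the notation.

*Step 1: invertible Hessians.* Let $\mathbf M$ be the $(dk+1)\times dk$ matrix of Lemma 1 with all $d_n=d$. Define $\mathbf c$ by $\langle\mathbf c,\mathbf w\rangle=\det[\mathbf M,\mathbf w]$. This vector is orthogonal to the image of $dF$. Fix a photon $n$ and put

$$
[g]=\sum_ic_i\,v_{n,i}\,g(i-T_n).
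$$

Then $[g]=0$ for the first $d$ functions of (9).

If $g$ is the last function of the list, $[g]$ is, up to sign, the determinant of Lemma 1 with $d_n$ raised to $d+1$. The hypothesis of that lemma holds for the proper subsegments of $J$ by minimality, and for $J$ itself with equality. So $[g]$ is a nonzero polynomial in the indeterminates $v$, with coefficients depending only on the times.

Let $\mathbf H_n$ be the Hessian of $\xi\mapsto A_n\langle\mathbf c,\mathbf u(\xi)\rangle$ at $\xi_n$, with $\mathbf c$ held fixed, and write $\alpha=\alpha_n$. Differentiating (8) gives $\mathbf H_n=\alpha(\alpha-1)[s^{-2}]$ in case (I). In case (II) it gives

$$
\mathbf H_n=\begin{pmatrix}\alpha(\alpha-1)[s^{-2}]&-\alpha[s^{-1}\log s]&0\\ -\alpha[s^{-1}\log s]&[\log^2s]&-[s\log s]\\ 0&-[s\log s]&[s^2]\end{pmatrix}.
$$

At $\alpha=1$ this matrix has determinant $-[s^{-1}\log s]^2[s^2]$, which is a nonzero polynomial. In both cases $\det\mathbf H_n$ is thus a nonzero polynomial in $\alpha$ and the $v$. By Lemma 2, all the $\mathbf H_n$ are invertible almost everywhere.

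*Step 2: reduction to an identity.* Fix the cells and labels of a competing representation, with parameters $x'$ and map $F'$. Let $\Pi$ delete the last sample. By Lemma 4, $\Pi F$ is a local diffeomorphism almost everywhere, so preimages of null sets under $\Pi F$ are null.

The critical values of $\Pi F'$ form a null set by Sard's theorem. The image of the boundary of the parameter box is also null, because $\Pi F'$ is smooth on each open face and these faces have dimension less than $dk$. For almost every $x$, every solution of $F'(x')=F(x)$ is therefore an interior, regular point of $\Pi F'$.

The pairs of regular points with $\Pi F(x)=\Pi F'(x')$ are covered by countably many graphs $x'=\psi(x)$. Each $\psi$ is an analytic diffeomorphism defined on a ball. On such a ball, the last coordinate of $F-F'\circ\psi$ either has a null zero set or vanishes identically.

It remains to show that if $F=F'\circ\psi$ on a ball, then $\psi$ only permutes the photons. By analyticity we may shrink the ball, and so assume that all the $\mathbf H_n$ are invertible on it.

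*Step 3: the competing pulses lie in the span of the true ones.* The maps $dF$ and $dF'$ have the same image, which is a hyperplane. Normalize its normal $\mathbf c$ to have last coordinate $1$; this only rescales the Hessians. The image of $dF'$ does not depend on the amplitudes $A'_m$. Hence $\mathbf c$ is constant along any path on which only these amplitudes vary.

Differentiating $\langle\mathbf c,\partial\mathbf u(\xi_n)\rangle=0$ along such a path gives $\mathbf H_n\dot\xi_n=0$. So the $\xi_n$ are constant along it, and

$$
\mathbf u(\xi'_m)=\frac{\partial F'}{\partial A'_m}=\sum_n\gamma_{mn}\,\mathbf u(\xi_n),\qquad\gamma_{mn}=\frac{\partial A_n}{\partial A'_m}. \tag{11}
$$

*Step 4: the sum in (11) has one term.* Shrink the ball so that each $\gamma_{mn}$ vanishes either identically or nowhere. Fix $m$, and let $\mathcal N$ be the nonempty set of $n$ with $\gamma_{mn}\ne0$.

Differentiate (11) with respect to the $\xi_n$, $n\in\mathcal N$. This shows that the $d|\mathcal N|$ independent vectors $\mathbf u(\xi_n),\partial\mathbf u(\xi_n)$, $n\in\mathcal N$, lie in the span of the $d-1$ vectors $\partial\mathbf u(\xi'_m)$ and the $|\mathcal N|$ vectors $\mathbf u(\xi_n)$. Thus

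$$
d|\mathcal N|\le d-1+|\mathcal N|,
$$

which forces $|\mathcal N|=1$. The competing pulse is therefore proportional on $I$ to one true pulse, and the Jacobian columns of the two span the same space.

*Step 5: identification of one pulse.* A true photon in cell $j$ reaches $\min(\tau,\ j-a,\ b-j+1,\ |I|)$ samples of $I$. This number is at least $d+1$, because $S_j>S_a$ and $S_{j-1}<S_b$. Taking logarithms of the two proportional pulses, we find that

$$
\ell(t)=\alpha\log(t-T)-\alpha'\log(t-T')-(\beta-\beta')t
$$

takes the same value at $d+1$ points greater than $\max(T,T')$. So $\ell''$ has at least $d-1$ zeros, and so does the affine function $\sqrt{\alpha'}\,(t-T)-\sqrt\alpha\,(t-T')$.

In case (II) this gives $\alpha=\alpha'$ and $T=T'$. In case (I), equality of the column spans makes $1$, $(t-T)^{-1}$ and $(t-T')^{-1}$ linearly dependent on three points. This forces $T=T'$, and the single zero of the affine function then gives $\alpha=\alpha'$. In both cases $\ell$ is now affine, so $\beta=\beta'$.

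Finally, the vectors $\mathbf u(\xi'_m)$ are independent. They therefore match the true pulses bijectively, and the amplitudes agree. ∎

*Proof of Theorem 1(a).* Every overdetermined segment is accepted. Suppose that $J$ contains no overdetermined segment. By Lemma 4, $\bar{\mathbf z}_{I(J)}$ has a density given the counts. The set $\mathcal K(J)$ is null, since $d\kappa(J)<|I(J)|$. So $J$ is almost surely rejected. The minimal accepted segments are therefore the windows, and Lemma 7 completes the proof. ∎

### Ambiguity in saturated intervals

Fix an interval $\Lambda\subset(0,N)$ with integer ends that contains cell $j$. Let $\mathbf n$ be the vector of counts in $\Lambda$, and let $\mathbf w$ be the contribution of the photons of $\Lambda$ to $\bar{\mathbf z}$. Let $\mathcal S$ be the set of count vectors for which cell $j$ lies in a saturated interval $Q\subset\Lambda$. Write $\mathbf m^+$ for the vector $\mathbf m$ with one more photon in cell $j$, and put $\mathcal S^+=\{\mathbf m^+:\mathbf m\in\mathcal S\}$.

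**Lemma 8.** *Almost surely on $\{\mathbf n\in\mathcal S^+\}$,*

$$
\sup_{j-1<t<j}\Pr(t\text{ is an arrival time}\mid\mathbf w)<1. \tag{12}
$$

*If the source is regular, then almost surely on $\{\mathbf n\in\mathcal S\}$, (12) holds and the conditional law of $n_j$ given $\mathbf w$ is not a point mass.*

*Proof:* Fix $\mathbf m\in\mathcal S$ and a corresponding interval $Q$, and put $D=I(Q^*)$. Given the counts, we number the photons of each cell at random, so that they are independent.

Condition on $\mathbf n=\mathbf m^+$ and on the photons outside $Q$. This fixes $\mathbf w$ outside $D$. Single out any photon of cell $j$, with time $T$. The other photons of $Q$ have counts $\mathbf m$. By Lemma 4, their contribution has a density on $\mathbb R^D$, so $(T,\mathbf w_D)$ has a joint density. Hence the law of $T$ given $\mathbf w$ has no atoms. This remains true after averaging over the photons outside $Q$.

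The left side of (12) is therefore at most $1-\Pr(\mathbf n=\mathbf m^+\mid\mathbf w)$. This conditional probability is almost surely positive on $\{\mathbf n=\mathbf m^+\}$, which proves the first claim.

Now let the source be regular, and let $\mathbf w_Q$ be the contribution of $Q$ given $\mathbf n=\mathbf m$. For each choice of labels, its law is the image of a positive density under a map that is a submersion on an open set of full measure. The law of $\mathbf w_Q$ is thus equivalent to Lebesgue measure on an open set $O\subset\mathbb R^D$.

Given $\mathbf n=\mathbf m^+$, the contribution of $Q$ is distributed as $\mathbf w_Q+\mathbf v$. Here $\mathbf v$ is an independent pulse, which is arbitrarily small with positive probability. If a compact set $G\subset O$ has positive measure, then $G-\mathbf v\subset O$ for all small $\mathbf v$, so $\Pr(\mathbf w_Q+\mathbf v\in G)>0$. The law of $\mathbf w_Q$ is therefore absolutely continuous with respect to that of $\mathbf w_Q+\mathbf v$.

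Adding the independent contribution of $\Lambda\setminus Q$ preserves absolute continuity. By Bayes' formula, almost surely on $\{\mathbf n=\mathbf m\}$, both $\mathbf m$ and $\mathbf m^+$ have positive probability given $\mathbf w$. This proves the second claim. ∎

*Proof of Theorem 1(b) and (c).* Take $\Lambda=(0,N)$, so that $\mathbf w$ and $\mathbf y$ determine each other. By Lemma 6, $\mathbf n\in\mathcal S$ in (b) and $\mathbf n\in\mathcal S^+$ in (c). Apply Lemma 8. ∎

*Proof of Corollary 1.* If $\tau\ge N$, every window $(a,b)$ has $a\le0$, and by (2), $b$ is a strict record time of $S$. Conversely, let $b\ge1$ be a strict record time, and put $a=S_b-\tau\in[1-\tau,0]$. Then $(a,b)$ satisfies (2), because $S_i=i$ for $i\le0$ and $S_b-S_i\le b-i<\tau$ for $1\le i<b$. The live cells are thus $1,\dots,\omega$.

If $\rho<1$, then $N-\omega$ is at most the last index $i$ with $S_N-S_{N-i}\le0$. This reversed walk has positive drift, so $N-\omega=O_P(1)$. The number of photons after $\omega$ is then also $O_P(1)$.

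If $\rho>1$, there is an index $j_0=O_P(1)$ such that $S_i\le-d$ for all $i\ge j_0$. After a photon is removed from a cell $j\ge j_0$, the walk is still nonpositive from time $j$ on, so the cell is dead. Theorem 1(c) applies.

If $\rho=1$, Donsker's theorem shows that $\omega/N$ converges in distribution to the location of the maximum of Brownian motion on $[0,1]$. This location has the arcsine law. The law of large numbers transfers the limit to the fraction of photons. ∎

## Appendix C. Proof of Theorem 2

Let $W(X)$ be the first series in (5), with $W_x=0$ for $x\le0$. Note that $W_1=e^\lambda$. The identity $\phi W/X=W+1$ gives

$$
\mathbb E\,W_{x+1-dn_0}=W_x\qquad(x\ge1).
$$

The walk cannot jump over a level on its way up. By optional stopping, a walk started at $x\le\tau$ therefore reaches $\tau$ before $(-\infty,0]$ with probability $W_x/W_\tau$.

Condition on $n_0=n$, and shift $S$ so that $S_{-1}=0$ and $S_0=1-dn$. For $0\le x<\tau$, let $\mathcal E_x$ be the event that cell $0$ lies in a window whose lower level is $-x$. It is the intersection of two independent events:

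- Read backward from time $-1$, the walk reaches $-x$ before $[\tau-x,\infty)$. This has probability $W_{\tau-x}/W_\tau$.
- Read forward from time $0$, the walk reaches $\tau-x$ before $(-\infty,-x]$. This has probability $W_{x+1-dn}/W_\tau$.

The first event decreases with $x$, and the second increases with $x$. The set of $x$ for which $\mathcal E_x$ holds is thus an interval. Summing over its smallest element gives

$$
\Pr(\text{live}\mid n_0=n)=\frac1{W_\tau^2}\sum_{x=0}^{\tau-1}W_{\tau-x}\,\big(W_{x+1-dn}-W_{x-dn}\big).
$$

The sum is the coefficient of $X^\tau$ in $X^{dn-1}(1-X)W(X)^2$. Averaging over the Poisson law of $n$ replaces $X^{dn}$ by $\phi(X)$, which gives $q$. Averaging over the size-biased law replaces it by $X^d\phi(X)$, which gives $p$. This proves (6).

For the asymptotics, write

$$
\phi(X)-X=(1-X)(1-R(X)),\qquad R(X)=\sum_{i\ge0}\Pr(dn_0>i)X^i .
$$

The function $R$ is entire and has positive coefficients, with $R(0)<1$ and $R(1)=\rho$. The equation $R=1$ therefore has a unique positive root $\zeta$. This root is simple, and there is no other root of modulus at most $\zeta$. Moreover, $\zeta-1$ has the sign of $1-\rho$. The two series in (5) are

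$$
\frac{X}{(1-X)(1-R)}\qquad\text{and}\qquad\frac{X\phi}{(1-X)(1-R)^2}.
$$

Put $\chi=\phi'(\zeta)-1=\rho\zeta^d-1$. We extract the poles of modulus at most $\zeta$.

If $\rho<1$, then

$$
W_x=\frac1{1-\rho}+O(\zeta^{-x}),\qquad U_x=\frac1{(1-\rho)^2}-\frac{\zeta-1}{\chi^2}\,x\zeta^{-x}+O(\zeta^{-x}).
$$

If $\rho>1$, then $W_x\sim-\zeta^{-x}/\chi$ and $U_x\sim(1-\zeta)\,x\zeta^{-x}/\chi^2$.

If $\rho=1$, then $W_x\sim x/R'(1)$ and $U_x\sim x^2/(2R'(1)^2)$.

Substituting in (6) completes the proof. ∎

## Appendix D. Proofs of Theorem 3 and Theorem 4

### Proof of Theorem 3

Choose $L$ so large that, in the stream on the whole line, the windows of length at most $L$ contain a fraction at least $p-\gamma/2$ of the photons. A cell lying in such a window is *good* if its output consists of its photons, each correct within $K\sigma$. Any other cell is good if its output is empty. The remaining cells are *bad*.

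It suffices to show that, for any $\gamma'>0$, the expected number of bad cells can be made at most $\gamma'N+O(1)$. Indeed, both algorithms output at most $L+2$ entries per cell, which controls $\mathcal F_{K\sigma}$. By the Cauchy–Schwarz inequality, the expected number of photons in bad cells is at most $\big[(\lambda+\lambda^2)N(\gamma'N+O(1))\big]^{1/2}$.

We count the cells within $L+\tau+2$ of either end of the record as bad. For any other cell $j$, let $\mathbf x$ be the configuration of photons within distance $L+\tau+1$ of $j$. Up to translation, its law does not depend on $j$ or $N$. Call a segment *nearby* if it has length at most $L$ and lies in $(j-L,j+L)$. Cell $j$ is good as soon as the following two conditions hold:

1. Every nearby segment that contains no overdetermined segment is rejected.
2. Every nearby window is accepted, and the pulses found on it are its photons, in the right cells and correct within $K\sigma$.

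*Algorithm 1.* Choose $K_0$ so that, with probability at least $1-\gamma'/3$, the noise on the entries $z_i$, $|i-j|\le L$, has norm at most $K_0\sigma$.

For the segments in condition 1, the proof of Theorem 1(a) shows that $\operatorname{dist}(\bar{\mathbf z}_{I(J)},\mathcal K(J))$ is almost surely positive. Choose $\delta$ so that all these distances exceed $2\delta$ with probability at least $1-\gamma'/3$. On these two events, if $K_0\sigma\le\delta$, condition 1 holds and the nearby windows are accepted.

The fit on a window is then within $2K_0\sigma$ of $\bar{\mathbf z}_{I(J)}$. The parameter set is compact, the representation is unique by Lemma 7, and the Jacobian is injective by Lemma 4. Hence there is an almost surely finite $C(\mathbf x)$ with the following property: a fit at distance $e\le1/C(\mathbf x)$ from $\bar{\mathbf z}_{I(J)}$ has the right cells and labels, and has parameter error at most $C(\mathbf x)e$. For $K$ large and $\sigma_0$ small, condition 2 thus fails with additional probability at most $\gamma'/3$.

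*Algorithm 2.* We first check (7), for $\sigma\le1$. Let $\tilde\mu$ split each photon between its two neighboring grid points, preserving mass and centroid. The function $\Gamma$ is $C^1$, and its second derivative is bounded and decays exponentially. Since the grid step is at most $\sqrt\sigma$, it follows that $\mathbb E\|\mathbf A(\tilde\mu-\mu)\|_2^2\le C\sigma^2N$. Comparing the values of the objective (3) gives

$$
\|\mathbf y-\mathbf A\hat\mu\|_2^2\le\|\mathbf y-\mathbf A\tilde\mu\|_2^2+2\sigma^2\mu([0,N]),
$$

and (7) follows.

Put $e_i=\int B(i-t)\,d(\hat\mu-\mu)(t)$. Then $\|\mathbf e\|_2\le2^\tau\|\mathbf A(\hat\mu-\mu)\|_2$. Call cell $j$ *quiet* if $|e_i|\le K_0\sigma$ for $|i-j|\le L+1$. By (7) and Markov's inequality, we can choose $K_0$ so that the expected number of cells that are not quiet is at most $\gamma'N/3$.

Let $j$ be quiet, and assume $K_0\sigma\le h$. Since $B$ is bounded away from zero on $[1,2]$,

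$$
\hat\mu([l-1,l])\le C\,(\bar z_{l+1}+|e_{l+1}|).
$$

So $\hat\mu([j-L,j+L])$ is bounded by an integer $\mathsf m(\mathbf x)$ that does not depend on $h$ or $\sigma$.

Suppose that a nearby segment $J$ is accepted. Delete its first bin, its last bin and its bins of mass less than $h^2$. Move the mass of each remaining bin to its centroid. For $i\in I(J)$, the function $B(i-\cdot)$ is Lipschitz and vanishes outside $J$. These operations therefore change its integral against $\hat\mu$ by at most $C(\mathsf m(\mathbf x)+L)h$. Hence $\bar{\mathbf z}_{I(J)}$ is within $C'(\mathbf x)h$ of the set $\mathcal K(J)$ formed with the energy bound $\mathsf m(\mathbf x)$.

For every integer energy bound, this set is compact and null. If $J$ contains no overdetermined segment, Lemma 4 shows that its distance to $\bar{\mathbf z}_{I(J)}$ is almost surely positive. Condition 1 thus holds for all $h$ below a positive threshold that depends only on $\mathbf x$.

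Fix $h$ so that, with probability at least $1-\gamma'/3$, it is below this threshold, the photons of $\mathbf x$ lie in the interiors of distinct bins, and their energies exceed $2h^2$.

On a nearby window, apply Lemma 5 to every bin except the first and the last. On each of these bins, the mass and the first moment of $\hat\mu$ about the bin center differ from those of $\mu$ by at most $C(\mathbf x,h)K_0\sigma$. For small $\sigma$, the counted bins are then exactly those that contain a photon. The window is accepted, and the masses and centroids have error at most $C''(\mathbf x,h)\sigma$. For $K$ large and $\sigma_0$ small, condition 2 fails with additional probability at most $\gamma'/3$. ∎

### Proof of Theorem 4

Let $L\ge2$. For each cell with $L\le j\le N-L-\tau$, apply Lemma 8 with $\Lambda=(j-L,j+L)$. Up to translation, this local problem does not depend on $j$, $N$ or $\sigma$.

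The expected number of photons in cell $j$ on the event where (12) fails is at most $\mathbb E[n_j\mathbf 1(\mathbf n\notin\mathcal S)]$ for a regular source. For any source it is at most

$$
\mathbb E\big[n_j\mathbf 1(\mathbf n\notin\mathcal S^+)\big]=\lambda\Pr(\mathbf n\notin\mathcal S).
$$

On the whole line, dead runs are almost surely finite, because $\tau$ consecutive empty cells form a window. By Lemma 6, a dead cell therefore has $\mathbf n\in\mathcal S$ for all large $L$. As $L\to\infty$, the two bounds thus have upper limits at most $\lambda p$ and $\lambda q$. Fix $L$ so that the relevant bound is at most $\lambda(p^*+\gamma/3)$.

Let $\pi_\epsilon(t)$ be the probability, given $\mathbf w$, that a photon of $\Lambda$ arrives within $\epsilon$ of $t$. As $\epsilon\downarrow0$, it decreases to the probability in (12). Call a photon of cell $j$ with time $T$ *doubtful* if $\pi_{2\epsilon_0}(T)\le1-1/C_1$. By dominated convergence, we can choose $\epsilon_0<1/2$ and $C_1$ so that the expected number of photons of cell $j$ that are not doubtful is at most $\lambda(p^*+2\gamma/3)$.

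Let $\epsilon\le\epsilon_0$. An entry matched with a doubtful photon of cell $j$ belongs to

$$
Z_j=\big\{t\in(j-1-\epsilon_0,\ j+\epsilon_0):\ \pi_{\epsilon_0}(t)\le1-1/C_1\big\}.
$$

The output list is a function of $\mathbf w$, the photons outside $\Lambda$, the noise and the randomization. The last three are independent of the photons of $\Lambda$. Given all four, each entry in $Z_j$ therefore has no arrival time within $\epsilon_0$ with probability at least $1/C_1$. Such an entry is false under every matching.

Each entry belongs to at most two of the sets $Z_j$. The expected number of matched doubtful photons is thus at most $2C_1\,\mathbb E\,\mathcal F_\epsilon$. Adding the other photons and the boundary cells gives

$$
\mathbb E\,\mathcal H_\epsilon\le\lambda(p^*+2\gamma/3)N+\lambda(2L+\tau)+2C_1\,\mathbb E\,\mathcal F_\epsilon ,
$$

which proves the theorem for large $N$. ∎

## References

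[1] Y. Sepulcre, T. Trigano and Y. Ritov, "Sparse regression algorithm for activity estimation in γ spectrometry," *IEEE Trans. Signal Process.*, vol. 61, 2013. arXiv:1202.6011.

[2] G. F. Knoll, *Radiation Detection and Measurement*, 2nd ed. Wiley, 1989.

[3] E. Moulines, F. Roueff, A. Souloumiac and T. Trigano, "Nonparametric inference of photon energy distribution from indirect measurements," arXiv:math/0512601.

[4] P. Ilhe, E. Moulines, F. Roueff and A. Souloumiac, "Nonparametric estimation of mark's distribution of an exponential shot-noise process," arXiv:1506.08047.

[5] J. W. Fowler *et al.*, "Microcalorimeter spectroscopy at high pulse rates: a multi-pulse fitting technique," arXiv:1503.05989.

[6] M. Vetterli, P. Marziliano and T. Blu, "Sampling signals with finite rate of innovation," *IEEE Trans. Signal Process.*, vol. 50, 2002.

[7] P. L. Dragotti, M. Vetterli and T. Blu, "Sampling moments and reconstructing signals of finite rate of innovation: Shannon meets Strang–Fix," *IEEE Trans. Signal Process.*, vol. 55, 2007.

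[8] G. Baechler, A. Scholefield, L. Baboulaz and M. Vetterli, "Sampling and exact reconstruction of pulses with variable width," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[9] C. Hegde and R. G. Baraniuk, "Sampling and recovery of pulse streams," arXiv:1004.3273.

[10] T. Michaeli and Y. C. Eldar, "Xampling at the rate of innovation," arXiv:1105.3326.

[11] Y. de Castro and F. Gamboa, "Exact reconstruction using Beurling minimal extrapolation," *J. Math. Anal. Appl.*, vol. 395, 2012.

[12] G. Schiebinger, E. Robeva and B. Recht, "Superresolution without separation," arXiv:1506.03144.

[13] A. Eftekhari, J. Tanner, A. Thompson, B. Toader and H. Tyagi, "Sparse non-negative super-resolution — simplified and stabilised," arXiv:1804.01490.

[14] T. Bendory, "Robust recovery of positive stream of pulses," arXiv:1503.08782.

[15] V. Papyan, J. Sulam and M. Elad, "Working locally thinking globally, Part I: Theoretical guarantees for convolutional sparse coding," arXiv:1607.02005.

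[16] A. L. Dulmage and N. S. Mendelsohn, "Coverings of bipartite graphs," *Canad. J. Math.*, vol. 10, 1958.

[17] P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang and C.-C. Wang, "Random linear streaming codes in the finite memory length and decoding deadline regime, Part I: Exact analysis," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[18] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.

[19] L. L. Schumaker, *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press, 2007.

[20] F. Avram and M. Vidmar, "First passage problems for upwards skip-free random walks via the scale functions paradigm," *Adv. Appl. Probab.*, vol. 51, 2019.
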